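\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLh}{\widehat{\mathcal{L}}}
\newcommand{\cLt}{\widetilde{\mathcal{L}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lbar}{\bar L}
\newcommand{\Lh}{\widehat L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Excess Risk Bound for Locally Non-linear Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme multi-label learning calls for guarantees that do not degrade with the number of features or labels. Bhatia, Jain, Kar, Jain and Varma gave such an excess risk bound for embeddings that preserve nearest neighbours. Their proof uses a ghost sample, a decoupling theorem, symmetrization, a contraction inequality and an imported Rademacher bound.

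This paper shows that none of these tools is needed. The loss is a quadratic form, so the generalization gaps of all embeddings are controlled by the distance of one random matrix from its mean. A variance computation and one use of McDiarmid's inequality bound that distance. The proof takes less than a page and gives the constant $22$.

The bound as printed is false, chiefly because of a dropped square. We prove the corrected statement and show by examples that each correction is forced. We also prove the dependence on the \emph{average} number of labels per point, which the original statement asserts but its proof replaces by the maximum.
\end{abstract}

\section{Introduction}

This paper sets out to prove the main theorem of Bhatia et al.~\cite[Theorem~1]{Bhatia} by an argument that is short, elementary and free of empirical process theory.

In extreme multi-label learning, a point $x\in\R^d$ carries a label vector $y\in\{0,1\}^L$, and both $d$ and $L$ may run into the millions. The X1 classifier of~\cite{Bhatia}, later named SLEEC, learns a low-rank matrix $A\succeq0$ such that $x^TAx'$ approximates $\ip{y}{y'}$ whenever the two points share enough labels. The theorem bounds the excess risk of this matrix by a quantity of order $\sqrt{\log(1/\delta)/n}$ that involves neither $d$ nor $L$.

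Any proof must deal with two difficulties. The learnt matrix depends on the sample, and the training loss is a sum over overlapping pairs of points. The usual treatment takes a supremum over a ball of hypotheses, reduces the pairs to independent blocks, and estimates a Rademacher average. It was developed for ranking~\cite{CLV} and for metric and similarity learning~\cite{CGY}; see~\cite{Kar} for an online counterpart. Stability arguments~\cite{Jin} avoid the supremum, but they rely on strong convexity, which this rank-constrained problem lacks.

The proof in~\cite{Bhatia}, which is the only one we know for this theorem, takes the Rademacher route. It applies McDiarmid's inequality to a supremum, introduces a ghost sample, decouples, symmetrizes, splits the loss into three terms, contracts two of them, and quotes a complexity bound from~\cite{Kar}. A second concentration argument then handles the comparator.

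We instead separate the hypothesis from the data before any probability enters. The squared error equals $w_A^THw_A$, where the vector $w_A$ depends only on $A$ and the matrix $H$ only on the pair of points. It remains to show that the sample average of $H$ is close to its mean. Overlapping pairs cause no trouble here, since they make up at most a $4/n$ fraction of the terms in the variance.

The ingredients are classical. Greenshtein and Ritov~\cite{GR} controlled the risk of linear regression by writing it as a quadratic form in a joint second-moment matrix, and a similar linearization is used for kernel PCA in~\cite{SWCK}. Bounding the deviation of a vector mean through its variance and McDiarmid's inequality is a textbook argument~\cite[Chapter~4]{SC}, and the count of overlapping pairs goes back to Hoeffding~\cite{Hoeffding}. Much more general inequalities for Hilbert-valued U-statistics exist~\cite{Giraudo}, but we do not use them. What we add is the observation that these simple devices suffice for the theorem.

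We make three contributions. First, we give the short proof, which also yields the companion result~\cite[Theorem~7]{Bhatia} on neighbours in the training set. Second, we extend the bound from the maximum to the average number of labels, using only the inequalities of Markov and Cauchy--Schwarz. Third, we identify the corrections that the printed statement needs and show that no proof can avoid them.

\section{Method}

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, be drawn independently from a distribution $\cP$ on $\{x\in\R^d:\|x\|_2\le R\}\times\{0,1\}^L$. For a function $h$ of two points, write
\[
\E h=\E_{z,z'\sim\cP}\,h(z,z'),\qquad \Eh h=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j).
\]
For a pair $z=(x,y)$, $z'=(x',y')$, let $s=\ip{y}{y'}$. Let $g=\mathbb{I}[s\ge\tau]$ indicate that the two points are neighbours, where $\tau$ is a fixed threshold. Given $\lambda>0$, the loss and the two risks are those of~\cite[Appendix~A]{Bhatia}:
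\[
\ell(A;z,z')=g\,(s-x^TAx')^2+\lambda\Tr A,\qquad \cL(A)=\E\,\ell(A;\cdot,\cdot),\qquad \cLh(A)=\Eh\,\ell(A;\cdot,\cdot).
\]
The learnt matrix is $\hat A=\hat V^T\hat V$, where $\hat V$ is any solution of
\begin{equation}\label{eq:erm}
\min_{V\in\R^{\Lh\times d}}\ \cLh(V^TV)+\mu S(V),\qquad S(V)=\frac1n\sum_{i=1}^n\|Vx_i\|_1,\quad \mu\ge0.
\end{equation}
Since $\Tr(V^TV)=\|V\|_F^2$, this is problem~(3) of~\cite{Bhatia} with sums written as averages. As $V$ varies, $V^TV$ ranges over $\cA=\{A\succeq0:\operatorname{rank}A\le\Lh\}$.

\subsection{Linearizing the Loss}

Fix a scale $\lbar>0$. Reading $d\times d$ matrices as vectors, define two vectors in $\R^{1+d^2}$ and a matrix by
\[
u=\Big(\frac{s}{\lbar},\ \frac{xx'^T}{R^2}\Big),\qquad w_A=\big(\lbar,\ -R^2A\big),\qquad H(z,z')=g\,uu^T.
\]
Then $\ip{w_A}{u}=s-x^TAx'$, and therefore
\begin{equation}\label{eq:lift}
\ell(A;z,z')=w_A^TH(z,z')\,w_A+\lambda\Tr A,\qquad \|w_A\|^2=\lbar^2+\|A\|_F^2R^4.
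\end{equation}
Thus $\cLh$ sees the data only through the matrix $\Eh H$. The formula for $\|w_A\|^2$ already explains the shape of the bound below.

\medskip\noindent\textbf{Generalization Error Analysis}: We first let $\lbar$ bound the number of labels of every point, which is how the proof in~\cite{Bhatia} uses it.

\begin{thm}\label{thm:main}
Suppose that $\|y\|_1\le\lbar$ almost surely. Let $0<\delta\le1/2$ and $C=22$. Outside an event of probability at most $\delta$, every solution $\hat V$ of~\eqref{eq:erm} and every $V^*\in\R^{\Lh\times d}$, with $A^*=V^{*T}V^*$, satisfy
\begin{equation}\label{eq:main}
\cL(\hat A)+\mu S(\hat V)\le\cL(A^*)+\mu S(V^*)+C\Big(\lbar^2+\big(r^2+\|A^*\|_F^2\big)R^4\Big)\sqrt{\frac1n\log\frac1\delta}
\end{equation}
for every $r\ge\|\hat A\|_F$. The choice $r=\lbar^2/\lambda$ is always admissible. In particular, when $\mu=0$,
\begin{equation}\label{eq:inf}
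\cL(\hat A)\le\inf_{A^*\in\cA}\bigg\{\cL(A^*)+C\Big(\lbar^2+\big(r^2+\|A^*\|_F^2\big)R^4\Big)\sqrt{\frac1n\log\frac1\delta}\bigg\}.
\end{equation}
\end{thm}

Appendix~\ref{app:main} contains the proof. Inequality~\eqref{eq:inf} is the inequality of~\cite[Theorem~1]{Bhatia}. The statement around it differs from the printed one in three places, and Section~\ref{sec:examples} shows that the printed version fails in each.
\begin{enumerate}
\item The printed radius is $r=\lbar/\lambda$. It comes from~\cite[Lemma~2]{Bhatia}, whose last step bounds an average of $s^2$ by the maximum of $s$. Restoring the square gives $\lbar^2/\lambda$. Theorem~\ref{thm:main} gives the printed bound on every sample for which that lemma's conclusion $\|\hat A\|_F\le\lbar/\lambda$ holds. It gives it in general if $C$ may depend on $\lbar$.
\item The proof in~\cite{Bhatia} discards the $\ell_1$ penalty, which amounts to taking $\mu=0$. For $\mu>0$ the penalty biases the solution and has to appear, as it does in~\eqref{eq:main}.
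\item The parameter $\delta$ must be kept away from $1$.
\end{enumerate}
Prediction uses the neighbours of a test point among the training points. Theorem~\ref{thm:train} in Appendix~\ref{app:main} gives the same bound for that risk.

\subsection{Passing to the Average Number of Labels}

The text of~\cite{Bhatia} describes $\lbar$ as the average number of labels per point, which can be far below the maximum. This stronger claim is true, provided that $\lbar$ accounts for both the population and the sample.

\begin{thm}\label{thm:avg}
Make no assumption on $\|y\|_1$, and set $\lbar=\max\big\{\E\|y\|_1,\ \frac1n\sum_i\|y_i\|_1\big\}$. Then the conclusions of Theorem~\ref{thm:main} hold with $C=750$.
\end{thm}

The proof, in Appendix~\ref{app:avg}, keeps the identity~\eqref{eq:lift} and replaces McDiarmid's inequality by a direct moment computation.

\section{Examples}\label{sec:examples}

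All examples have $d=\Lh=R=\tau=1$, so that $A$ is a nonnegative number. Unless stated otherwise, $\lambda=1$ and $\mu=0$.

\medskip\noindent\textbf{The radius}: Give all points the same $\lbar\ge2$ labels. Let $x=1$ with probability $1/n$, and $x=\lbar^{-1/2}$ otherwise. With probability $(1-1/n)^n\ge1/4$, the sample has only points of the second kind. The objective is then $(\lbar-A/\lbar)^2+A$, so $\hat A=\lbar^2/2$. Test pairs with $x=x'=1$ give
\[
\cL(\hat A)\ge(\lbar^2/2-\lbar)^2/n^2.
\]
With $\delta=1/5$ and $A^*=0$, the right side of~\eqref{eq:inf} is $O(\lbar^2+r^2)$. Letting $\lbar\to\infty$ with $n$ fixed shows that~\eqref{eq:inf} fails for every universal $C$ if $r=o(\lbar^2)$, and in particular if $r=\lbar/\lambda$. The failure does not depend on our conventions: summing over pairs instead of averaging only increases $\hat A$, and the lower bound does not use the trace term.

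\medskip\noindent\textbf{The penalties}: Give all points $x=1$ and the same single label, so that $\cL(A)=\cLh(A)=(1-A)^2+A$ for every $n$. If $\mu=0$, then $\hat A=1/2$ has squared error $1/4$, while $A=1$ has none. So the risk must include the trace term, as it does in the appendix of~\cite{Bhatia} though not in the main text. If $\mu=2$, the objective $1-A+A^2+2\sqrt A$ is minimized at $\hat A=0$, and $\cL(0)-\cL(1/2)=1/4$. So the $\mu$ terms cannot be deleted from~\eqref{eq:main}.

\medskip\noindent\textbf{The confidence}: Take $n=2$, $\lambda=1/4$, one common label, and $x$ uniform on $\{0,1\}$. The unique minimizer of $\cL$ is $1/2$, but $\hat A$ is always $0$ or $7/8$. The excess risk is thus bounded away from zero, whereas the error term in~\eqref{eq:inf} vanishes as $\delta\to1$.

\medskip\noindent\textbf{The two averages}: Take $n=2$, $x=1$ and $r=\lbar^2/\lambda$. Let a point have labels $\{1,\dots,L\}$ with probability $q$, and $\{1\}$ otherwise. If $q=1/2$, then with probability $1/4$ the sample average is $1$ and $\hat A=1/2$, while $\cL(1/2)-\cL(1)=(L-2)/4$ is unbounded. If $q=1/L$, then the population average and $\cL(0)$ are both at most $2$, yet with probability $L^{-2}$ we have $\cL(\hat A)\ge\hat A=L-1/2$. At $\delta=L^{-2}/2$, a bound in terms of the population average would be $O(\sqrt{\log L})$. So neither average alone suffices in Theorem~\ref{thm:avg}.

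\appendix

\section{Generalization Error Analysis}\label{app:main}

Throughout, let
\[
\eps=\sqrt{\frac1n\log\frac1\delta},\qquad \Delta=\|\Eh H-\E H\|_F.
\]
The one result we quote is McDiarmid's inequality~\cite{McDiarmid}: if $f$ is a function of $n$ independent variables, and changing any one of them changes $f$ by at most $c$, then $f\le\E f+c\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are two steps.
\begin{enumerate}
\item \textbf{Step 1} (Linearization): for every sample and every $A$, we have $|\cL(A)-\cLh(A)|\le\|w_A\|^2\Delta$.
\item \textbf{Step 2} (Concentration): with probability at least $1-\delta$, we have $\Delta\le11\eps$.
\end{enumerate}
Applying Step~1, the optimality of $\hat V$, and Step~1 again gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\cL(\hat A)+\mu S(\hat V)&\le\cLh(\hat A)+\mu S(\hat V)+\|w_{\hat A}\|^2\Delta\\
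&\le\cLh(A^*)+\mu S(V^*)+\|w_{\hat A}\|^2\Delta\\
&\le\cL(A^*)+\mu S(V^*)+\big(\|w_{\hat A}\|^2+\|w_{A^*}\|^2\big)\Delta.
\end{aligned}
\end{equation}
By~\eqref{eq:lift}, the last bracket is at most $2\lbar^2+(r^2+\|A^*\|_F^2)R^4$, so Step~2 gives~\eqref{eq:main}. The value $r=\lbar^2/\lambda$ is admissible because, comparing $\hat V$ with $V=0$ as in~\cite{Bhatia} and using $\hat A\succeq0$,
\begin{equation}\label{eq:radius}
\lambda\|\hat A\|_F\le\lambda\Tr\hat A\le\cLh(0)\le\Eh s^2\le\lbar^2.
\end{equation}
The two steps are the following lemmata.

\begin{lem}[Linearization]\label{lem:lin}
For every $A$, we have $|\cL(A)-\cLh(A)|\le\|w_A\|^2\Delta$.
\end{lem}
\begin{proof}
By~\eqref{eq:lift}, the difference is $w_A^T(\E H-\Eh H)w_A$. Apply Cauchy--Schwarz.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Let $h(z,z')$ take values in a Euclidean space, with $\|h\|\le2$. Then $\|\Eh h-\E h\|\le11\eps$ with probability at least $1-\delta$.
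\end{lem}
\begin{proof}
Let $f=\|\Eh h-\E h\|$. For an ordered pair $e=(i,j)$ of distinct indices, let $\xi_e=h(z_i,z_j)-\E h$. This vector has mean zero and $\E\|\xi_e\|^2\le4$. If $e$ and $e'$ share no index, then $\E\ip{\xi_e}{\xi_{e'}}=0$ by independence. Each $e$ shares an index with $n(n-1)-(n-2)(n-3)=4n-6$ pairs $e'$, and for these $\E\ip{\xi_e}{\xi_{e'}}\le4$. Hence
\[
(\E f)^2\le\E f^2=\frac1{n^2(n-1)^2}\sum_{e,e'}\E\ip{\xi_e}{\xi_{e'}}\le\frac{4(4n-6)}{n(n-1)}\le\frac{16}n.
\]
Changing one point moves a $2/n$ fraction of the terms of $\Eh h$, each by at most $4$, so it changes $f$ by at most $8/n$. By McDiarmid's inequality, $f\le4/\sqrt n+\sqrt{32}\,\eps$ with probability at least $1-\delta$. Since $\delta\le1/2$, this is at most $(4/\sqrt{\log2}+\sqrt{32})\,\eps\le11\eps$.
\end{proof}

Lemma~\ref{lem:conc} applies to $h=H$, since $0\le s\le\lbar$ and $\|xx'^T\|_F\le R^2$ give $\|H\|_F\le\|u\|^2\le2$. This proves the theorem.
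\end{proof}

The same two lemmata handle the risk $\cLt(A)=\frac1n\sum_i\E_{z\sim\cP}\,\ell(A;z,z_i)$, which pairs a fresh point with the training points.

\begin{thm}\label{thm:train}
Theorem~\ref{thm:main} holds with $\cLt$ in place of $\cL$ and $C=63$.
\end{thm}
\begin{proof}
Let $\tilde H(z',z'')=\E_{z\sim\cP}H(z,z')$. Then $\|\tilde H\|_F\le2$, $\E\tilde H=\E H$, and $\cLt(A)=w_A^T(\Eh\tilde H)w_A+\lambda\Tr A$. Apply Lemma~\ref{lem:conc} to both $H$ and $\tilde H$, with $\delta^2$ in place of $\delta$. With probability at least $1-2\delta^2\ge1-\delta$, we get $\|\Eh\tilde H-\Eh H\|_F\le22\sqrt2\,\eps$. Lemma~\ref{lem:lin} and~\eqref{eq:chain} hold for $\cLt$ with this norm in place of $\Delta$, and $44\sqrt2\le63$.
\end{proof}

\section{Analysis for the Average Number of Labels}\label{app:avg}

Here we need a form of Lemma~\ref{lem:conc} that assumes only a second moment. We truncate, as is usual for heavy-tailed means (see, e.g.,~\cite{BCL}), and count overlapping pairs in a higher moment.

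\begin{lem}[Concentration without a uniform bound]\label{lem:heavy}
Let $h(z,z')$ take values in a Euclidean space, with $\E\|h\|^2\le1$, and let $p\ge1$ be an integer. With probability at least $1-4^{-p}$,
\[
\|\Eh h-\E h\|\le4\big(5+\Eh\|h\|^2\big)\sqrt{p/n}.
\]
\end{lem}
\begin{proof}
Let $t=\frac14\sqrt{n/p}$, $h'=h\,\mathbb{I}[\|h\|\le t]$ and $\xi=h'-\E h'$. Then $\|\xi\|\le2t$ and $\E\|\xi\|^2\le1$. Since $\|h-h'\|\le\|h\|^2/t$,
\[
\|\Eh h-\E h\|\le\|\Eh\xi\|+\big(1+\Eh\|h\|^2\big)/t.
\]
It suffices to show that $\|\Eh\xi\|\le4/t$ with probability at least $1-4^{-p}$. This always holds if $t\le1$, so assume $t>1$, that is, $n>16p$.

Draw ordered pairs $e_1,\dots,e_{2p}$ of distinct indices uniformly, independently of each other and of the data. Writing $\xi_{(i,j)}=\xi(z_i,z_j)$, we have
\[
\E\|\Eh\xi\|^{2p}=\E\prod_{k=1}^p\ip{\xi_{e_{2k-1}}}{\xi_{e_{2k}}}.
\]
Read the $4p$ indices in order, and let $K$ count those that repeat an earlier one. The pairs form a multigraph with $4p-K$ vertices and $2p$ edges, so it has $c\ge2p-K$ connected components.

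Condition on the pairs. Different components involve independent data. If some component is a single edge $e_k$, the product has mean zero, because it is linear in the centred vector $\xi_{e_k}$. Otherwise, bound the product by $\prod_k\|\xi_{e_k}\|$. In each component, apply Cauchy--Schwarz to two edges and the bound $2t$ to the rest. In both cases the conditional mean is at most $(2t)^{2p-2c}\le(2t)^{2K-2p}$.

Given the earlier indices, each index is a repeat with probability at most $(4p-2)/(n-1)\le4p/n$. Therefore
\[
\E\|\Eh\xi\|^{2p}\le(2t)^{-2p}\,\E(4t^2)^K\le(2t)^{-2p}\big(1+16pt^2/n\big)^{4p}=(2/t)^{2p},
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $m=\E\|y\|_1$ and $\hat m=\frac1n\sum_i\|y_i\|_1$. If $m=0$, then $\hat V=0$ almost surely and the left side of~\eqref{eq:main} vanishes, so assume $m>0$. From $s^2\le\|y\|_1\|y'\|_1$ we get
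\[
\E s^2\le m^2,\qquad \Eh s^2\le\frac{n^2\hat m^2-\sum_i\|y_i\|_1^2}{n(n-1)}\le\hat m^2.
\]
In particular, \eqref{eq:radius} still holds.

For a number $B\ge m$, form $u$, $w_A$ and $H$ with the scale $B$ in place of $\lbar$. Let $H_B$ be $H$ with its top left entry set to zero. Then
\[
\ell(A;z,z')=gs^2+w_A^TH_Bw_A+\lambda\Tr A,\qquad \|H_B\|_F^2\le1+2s^2/B^2.
\]
The term $gs^2$ does not depend on $A$, so removing it changes neither the solutions of~\eqref{eq:erm} nor $\cL(\hat A)-\cL(A^*)$. The conclusion of~\eqref{eq:chain} therefore holds with $\Delta_B=\|\Eh H_B-\E H_B\|_F$ in place of $\Delta$.

Let $p=\lceil\log_4(6/\delta^2)\rceil$, so that $p\le5\log(1/\delta)$. Apply Lemma~\ref{lem:heavy} to $h=H_B/\sqrt3$ for each of the at most $3/\delta$ values $B=m,2m,\dots,\lceil2/\delta\rceil m$. The total failure probability is at most $\delta/2$. By Markov's inequality, $\hat m\le2m/\delta$ outside a further event of probability at most $\delta/2$.

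On the remaining event, one of these values satisfies $\lbar\le B\le2\lbar$. For that value $\Eh\|h\|^2\le1$, so $\Delta_B\le24\sqrt{3p/n}\le93\eps$. The last bracket in~\eqref{eq:chain} is at most $8\lbar^2+(r^2+\|A^*\|_F^2)R^4$, and $8\cdot93\le750$.
\end{proof}

\end{document}
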